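# Partial Information Decomposition When Three Sources Are Independent

Claude

*Autonomous unpublished manuscript*

### A No-Go Theorem with No Single Counterexample

**Abstract.** Gutknecht has shown that a partial information decomposition (PID) of three or more sources cannot have nonnegative atoms and also obey the source chain rule. His counterexample relies on dependence between the sources. We ask whether the conflict disappears when the sources are independent. For three sources it does, if distributions are considered one at a time: at every distribution with three independent sources, some nonnegative PID obeys the rule. Our main result is that no PID does so at all of them. This holds even if the sources are uniform and the target is one bit determined by them, and it requires no continuity or invariance assumption. With four independent sources and a noisy target, a single distribution is again a counterexample. Finally, we replace Shannon entropy by an arbitrary continuous concave uncertainty function. The two requirements are then compatible on independent sources, for every number of sources, exactly when this function is quadratic. All variables are finite.

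**Keywords:** partial information decomposition; independent sources; source chain rule; local positivity; no-go theorem

## 1 Introduction

A partial information decomposition (PID) divides the information that several sources have about a target into atoms, one for each pattern of access to it [2, 3]. Shannon's mutual informations leave the sizes of these atoms open, and many principles have been proposed to fix them [8]. Among the oldest is *local positivity*, which forbids negative atoms. A recent one is the *source chain rule* of Gutknecht [1]. It asks that conditioning on some sources and decomposing again give, on average, the same result as regrouping the original atoms. Gutknecht proved that the two principles are incompatible for three or more sources.

This paper asks how much of that theorem survives if the sources are independent, as in a logic gate with random inputs or a factorial experiment. The proof in [1] uses two sources whose co-information with the target is positive, so that local positivity forces them to share information. For independent sources the co-information is never positive, and zero redundancy is always an option. One might therefore hope to keep both principles in this setting.

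We first show that, for three independent sources, no argument from a single distribution can refute this hope. At each such distribution, some locally positive PID satisfies the source chain rule in all contexts at once (Theorem 3.2).

Our main result is that the hope is nevertheless false. No PID satisfies both principles on all systems in which three independent uniform sources determine a one-bit target (Theorem 4.7). The obstruction is that different three-source systems can have the same conditional distributions, and a PID must decompose these in the same way each time they occur. Following such coincidences through a long chain of systems leads to a contradiction.

Three is the smallest possible number of sources, because the rule is automatic for two [1]. With four independent sources a single distribution suffices (Corollary 5.3), and by Theorem 3.2 this number is also the smallest possible. The four-source example further identifies which measures of information escape. Among those built from a continuous concave uncertainty function, only the quadratic ones do (Theorem 5.4), and for them a solution is the classical analysis of variance [13, 14].

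Several other no-go theorems are related to ours. Matthias et al. [4] show that the *target* chain rule conflicts with local positivity and re-encoding invariance, already for two independent bits. The source chain rule does not imply the target chain rule [1], so their result does not apply here. Rauh et al. [5] use three variables $A$, $B$, $A+B$ to refute the identity property under local positivity, and Lyu et al. [7] develop this obstruction further. Our last step uses such a triple too, encoded in independent sources by secret sharing, a tool that Rauh [6] applied to PID. Closest in kind to Theorem 3.2 is the work of Van Santen et al. [9]. They decide when a given three-source distribution has nonnegative atoms under a different constraint, namely that redundancy and synergy never coexist in a pair.

Section 2 fixes the framework. Section 3 treats single distributions, Section 4 proves the main theorem, and Section 5 turns to four sources and other measures of information. Section 6 discusses the scope of the results.

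## 2 Background

All random variables take finitely many values, logarithms are to base two, and $h$ is the binary entropy. The sources are $S_1,\dots,S_n$ and the target is $T$. For $\mathbf a\subseteq[n]$ we write $S_{\mathbf a}=(S_i)_{i\in\mathbf a}$ and $I_{\mathbf a}=I(S_{\mathbf a};T)$. "Independent" means mutually independent, and juxtaposition, as in $YZ$, denotes a tuple of variables.

### 2.1 Atoms and redundancy

We use the formulation of [1, 3]. A *parthood distribution* is a monotone function $f$ from the subsets of $[n]$ to $\{0,1\}$ with $f(\emptyset)=0$ and $f([n])=1$. It is labeled by the minimal sets on which it equals one. Thus $13{\cdot}23$ equals one exactly on the supersets of $\{1,3\}$ and of $\{2,3\}$.

**Definition 2.1 (PID).** A *PID* assigns to each joint distribution of sources and target a real number $\Pi(f)$, called an *atom*, for each parthood distribution $f$, such that
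$$\sum_f f(\mathbf a)\,\Pi(f)=I_{\mathbf a}\qquad\text{for all }\mathbf a\subseteq[n].\tag{1}$$
It is *locally positive* if every atom is nonnegative. Its *redundancies* are
$$I_\cap(\mathbf a_1,\dots,\mathbf a_m)=\sum_f f(\mathbf a_1)\cdots f(\mathbf a_m)\,\Pi(f).$$

Locally positive PIDs exist; $I_{\min}$ is one [2]. Each of them satisfies
$$0\le I_\cap(\mathbf a_1,\dots,\mathbf a_m)\le\min_i I_{\mathbf a_i}.\tag{2}$$

### 2.2 The source chain rule

For a *context* $\mathbf c\subseteq[n]$, let $I_\cap(\,\cdot\mid\mathbf c)$ be the redundancy in the PID of the remaining sources under $p(\cdot\mid S_{\mathbf c}=s)$, averaged over $s$.

**Definition 2.2 (Source chain rule [1]).** A PID satisfies the *source chain rule at* a distribution $p$ if, under $p$,
$$I_\cap(\mathbf a_1\cup\mathbf c,\dots,\mathbf a_m\cup\mathbf c)=I_{\mathbf c}+I_\cap(\mathbf a_1,\dots,\mathbf a_m\mid\mathbf c)$$
for every context $\mathbf c$ and all nonempty $\mathbf a_1,\dots,\mathbf a_m\subseteq[n]\setminus\mathbf c$.

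For three sources, the only instances that do not follow from (1) are
$$I_\cap(ik{\cdot}jk)=I_k+I_\cap(i{\cdot}j\mid k),\qquad\{i,j,k\}=\{1,2,3\}.\tag{3}$$

**Definition 2.3 (Counterexample).** A distribution is a *counterexample* if no locally positive PID satisfies the source chain rule at it.

The no-go theorem of [1] is proved by exhibiting a counterexample with three dependent sources.

## 3 No counterexample has three independent sources

For three sources, put
$$m_{ij}=I_{ij}-I_i-I_j,\qquad m_{123}=I_{123}-\sum_{i<j}I_{ij}+\sum_i I_i .$$
If the sources are independent, then
$$m_{ij}=I(S_i;S_j\mid T)\ge0,\qquad m_{ij}+m_{123}=I(S_i;S_j\mid S_k,T)\ge0.\tag{4}$$

The values $\Pi(i)=I_i$, $\Pi(ij)=m_{ij}$ and $\Pi(123)=m_{123}$ solve (1), and only the last can be negative. We shall repair it by introducing conditional redundancy. By (2), the amount available in context $k$ is at most
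$$\mu_k=\sum_s p(S_k=s)\,\min_{j\ne k}I(S_j;T\mid S_k=s).$$
The next lemma says that the three contexts together always offer enough.

**Lemma 3.1.** *For every distribution of three sources and a target, $\mu_1+\mu_2+\mu_3\ge-m_{123}$.*

*Proof.* Let $J_k$, a function of $S_k$, be an index attaining the minimum in $\mu_k$. For $\{i,j,l\}=\{1,2,3\}$, let $e_{ij}=e_{ji}$ be the nonnegative random variable that equals $I(S_l;T\mid S_i=s_i,S_j=s_j)$ when $(S_i,S_j)=(s_i,s_j)$. The chain rule of mutual information gives
$$\mathbb E\,e_{ij}=I_{123}-I_{ij},\qquad \mathbb E\,e_{kJ_k}=I_{123}-I_k-\mu_k .$$
Consequently,
$$\mathbb E\Big[\sum_k e_{kJ_k}-\sum_{i<j}e_{ij}\Big]=I_{123}-m_{123}-\sum_k\mu_k.\tag{5}$$

Call the pair $\{i,j\}$ *mutual* if $J_i=j$ and $J_j=i$. In each outcome at most one pair is mutual. A mutual pair occurs twice in the first sum in (5), and any other pair occurs at most once. The bracket is therefore at most $e_{ij}$ if $\{i,j\}$ is mutual, and at most zero if no pair is.

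Define $V=(i,j,S_i,S_j)$ if $\{i,j\}$ is mutual, with $i<j$, and $V=(S_1,S_2,S_3)$ otherwise. Whether $\{i,j\}$ is mutual depends only on $(S_i,S_j)$. Hence every value of the first kind corresponds to a whole event $\{S_i=s_i,\,S_j=s_j\}$. It follows that the left-hand side of (5) is at most $I(S_1S_2S_3;T\mid V)$. This is at most $I_{123}$, because $V$ is a function of the sources. ∎

**Theorem 3.2 (No counterexample).** *For every distribution $p$ with three independent sources, some locally positive PID satisfies the source chain rule at $p$.*

*Proof.* By Lemma 3.1, there is $\lambda\in[0,1]$ such that the numbers $r_k=\lambda\mu_k$ add up to $\max(0,-m_{123})$.

To every distribution with two independent sources, assign the redundancy $\lambda\min(I_1,I_2)$. The four resulting atoms are nonnegative, since $I_{12}\ge I_1+I_2$. Under $p$, this choice gives $I_\cap(i{\cdot}j\mid k)=r_k$.

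To $p$ itself, assign
$$\Pi(i)=I_i,\qquad\Pi(ik{\cdot}jk)=r_k,\qquad\Pi(ij)=m_{ij}-r_i-r_j,\qquad\Pi(123)=m_{123}+r_1+r_2+r_3,$$
and let all other atoms vanish. These values are nonnegative by (4) and the choice of $\lambda$. They satisfy (1), because the parthood distributions $ik{\cdot}jk$ and $123$ have the same pointwise sum as $ik$ and $jk$.

Among the listed atoms, only $k$ and $ik{\cdot}jk$ are accessible from both $ik$ and $jk$. Thus $I_\cap(ik{\cdot}jk)=I_k+r_k$, which is (3). On all remaining distributions, use $I_{\min}$. ∎

The two-source redundancy in this proof depends on $p$ through $\lambda$. We now show that no two-source redundancy, of any form, works for all $p$.

## 4 Incompatibility for three independent sources

**Definition 4.1 (Gate).** A *gate* is a distribution in which the sources are independent, each $S_i$ is uniform on a set $\{1,\dots,k_i\}$, and $T\in\{0,1\}$ is a function of the sources.

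Conditioning a gate on one of its sources gives a gate. **Throughout this section, suppose that nonnegative atoms satisfying (1) and (3) have been assigned to all gates with two or three sources.** We derive a contradiction.

We may take the assignment to be invariant under reordering the sources and permuting the values of each source. To achieve this, average the atoms of each gate over all such relabelings, reordering the atom labels along with the sources. Nonnegativity and (1) are preserved. So is (3), because conditioning a uniformly relabeled gate on the image of the event $S_k=s$ gives a uniformly relabeled copy of the conditional gate.

Sources may now be uniform on arbitrary finite sets. We write $R(X;Y)$ for the redundancy of the two-source gate with sources $X,Y$ and target $T$. It is symmetric, and it is unchanged by bijective re-encoding of either source.

The plan is as follows. The source chain rule allows a variable to be moved from one source to the other at a controlled cost. This lets us define a redundancy $\rho$ for noisy targets, by splitting the noise between the two sources. Many small moves then show that, for strictly positive distributions, $\rho$ depends only on the two source–target marginals. Finally, we construct three variables whose marginals force all their pairwise redundancies to vanish, although together they carry too much information for this to be possible.

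### 4.1 Moving a variable between the sources

**Lemma 4.2 (Transfer).** *Let $X,Y,Z$ be the sources of a gate, and let $R(X;Y\mid Z)$ be the average of $R(X;Y)$ under the conditional distributions given $Z$. Then*
$$0\le I(Z;T)+R(X;Y\mid Z)-R(X;YZ)\le I(Z;T\mid X),\tag{6}$$
$$-I(Z;T\mid Y)\le R(XZ;Y)-R(X;YZ)\le I(Z;T\mid X).\tag{7}$$
*If $T$ is a function of $(X,Y)$ alone, then $R(X;YZ)=R(X;Y)$.*

*Proof.* Identify the alphabet of $Y$ with a cyclic group. Let $K$ be uniform on this group and independent of $(X,Y,Z)$. Then
$$S_1=X,\qquad S_2=Y+K,\qquad S_3=(K,Z)$$
are the sources of a gate with target $T$.

The source $S_2$ is independent of $(X,Y,Z,T)$, and given $S_2$, the source $S_3$ re-encodes $(Y,Z)$. Given $S_3$, the source $S_2$ re-encodes $Y$. Two instances of (3) therefore read
$$I_\cap(12{\cdot}23)=R(X;YZ),\qquad I_\cap(13{\cdot}23)=I(Z;T)+R(X;Y\mid Z).$$
Since $I_{12}=I_1$, every $f$ with $\Pi(f)>0$ has $f(12)=f(1)$. Hence
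$$I_\cap(13{\cdot}23)-I_\cap(12{\cdot}23)=\sum_f f(23)\,\big(f(13)-f(1)\big)\,\Pi(f).$$
This lies between $0$ and $I_{13}-I_1=I(Z;T\mid X)$, which proves (6).

Exchanging $X$ and $Y$ in (6) and taking the difference gives (7). If $T$ is a function of $(X,Y)$, both mutual informations in (6) vanish, and $R(X;Y\mid Z)=R(X;Y)$. ∎

By the last statement, an independent uniform component that the target does not use can be added to a source or removed from it freely.

### 4.2 Redundancy for a noisy target

Let $X$ and $Y$ be independent and uniform, and let $T$ be a bit for which the matrix $q(x,y)=p(T=1\mid x,y)$ is rational. Choose a finite abelian group $G$ and a Boolean function $\varphi$ such that $\varphi(x,y,g)=1$ for a fraction $q(x,y)$ of the elements $g\in G$. A *completion* of $q$ is the gate
$$S_1=(X,K),\qquad S_2=(Y,L),\qquad T=\varphi(X,Y,K+L),$$
where $K$ and $L$ are further independent variables, uniform on $G$. A completion reproduces the law of $(X,Y,T)$. Each of the keys $K$ and $L$, taken alone, is independent of $(X,Y,T)$.

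**Lemma 4.3.** *All completions of $q$ have the same redundancy.*

*Proof.* We first replace addition in $G$ by the action of a random permutation. Let $\sigma$ be a uniform permutation of $G$ and $J$ a uniform element of $G$, independent of each other and of $(X,Y,L)$. Put $K=\sigma(J)$. The map $(\sigma,J)\mapsto K$ has fibers of equal size, so $(\sigma,J)$ re-encodes $K$ together with an unused component.

Any two of $\sigma,J,L$ are jointly independent of $(X,Y,\sigma(J)+L)$, and hence of $(X,Y,T)$. By (7), first $J$ and then $L$ can be moved at no cost:
$$R(XK;YL)=R(X\sigma J;YL)=R(X\sigma;YJL)=R(X\sigma L;YJ).$$
Now $(\sigma,L)$ re-encodes $(\tau,L)$, where $\tau=\sigma(\cdot)+L$ is a uniform permutation and $L$ is unused. The completion thus has the same redundancy as the gate
$$S_1=(X,\tau),\qquad S_2=(Y,J),\qquad T=\varphi(X,Y,\tau(J)).\tag{8}$$

Next, consider arrays $\gamma=(\gamma_{xy})$ of permutations of $G$, acting by $\varphi^\gamma(x,y,g)=\varphi(x,y,\gamma_{xy}(g))$. The arrays that preserve the redundancy of every completion over $G$ form a group $\Gamma$. If $\gamma_{xy}=\gamma_x$ depends only on $x$, then $\gamma\in\Gamma$, since in (8) it amounts to the re-encoding $(X,\tau)\mapsto(X,\gamma_X\circ\tau)$. By symmetry, $\Gamma$ also contains the arrays that depend only on $y$.

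We combine these by commutators, as in Barrington's construction [11]. Take one array equal to $\alpha$ in row $x_0$, and another equal to $\beta$ in column $y_0$, each being the identity elsewhere. Their commutator equals $[\alpha,\beta]$ at $(x_0,y_0)$ and the identity at all other positions. Commutators generate the alternating group, so $\Gamma$ contains every array of even permutations.

Finally, let $\varphi$ and $\varphi'$ define completions of $q$ over $G$ and $G'$. By adding unused components to the keys, regard both as completions over $G\times G'\times\mathbb Z_2$. For each $(x,y)$, the functions $\varphi(x,y,\cdot)$ and $\varphi'(x,y,\cdot)$ equal one equally often, so they differ by a permutation. This permutation can be taken even, because $\varphi(x,y,\cdot)$ is not injective and is therefore fixed by some transposition. Hence $\varphi'=\varphi^\gamma$ with $\gamma\in\Gamma$. ∎

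We denote the common redundancy by $\rho(q)$, or by $\rho(X;Y)$. Like $R$, it is symmetric and invariant under re-encoding.

**Lemma 4.4.** *Let $X,Y,Z$ be independent and uniform, and let $p(T=1\mid x,y,z)$ be rational. Then*
$$\rho(X;Y)\le\rho(X;YZ)\le\rho(X;Y)+I(Z;T\mid Y),\tag{9}$$
$$\rho(X;Y)\le I(Z;T)+\sum_z p(z)\min\{I(X;T\mid Z=z),\,I(Y;T\mid Z=z)\}.\tag{10}$$

*Proof.* Take a completion $T=\varphi(X,Y,Z,K+L)$ with sources $XK$ and $YZL$. Identify the alphabet of $Z$ with a cyclic group $G_0$, and write $Z=Z_1+Z_2$ with independent uniform summands. The pair $(Z_1,Z_2)$ re-encodes $Z$ together with an unused component, so
$$\rho(X;YZ)=R(XK;YZ_1Z_2L).$$
Moving $Z_1$ to the first source gives a completion of the law of $(X,Y,T)$ over $G\times G_0$. Thus
$$\rho(X;Y)=R(XKZ_1;YZ_2L).$$
Each of $(K,Z_1)$ and $(L,Z_2)$ is independent of $(X,Y,Z,T)$. Therefore
$$I(Z_1;T\mid XK)=0,\qquad I(Z_1;T\mid YZ_2L)=I(Z;T\mid Y),$$
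and (7) gives (9).

By (9) and (6),
$$\rho(X;Y)\le R(XK;YLZ)\le I(Z;T)+R(XK;YL\mid Z).$$
Apply (2) for each value of $Z$. Each key alone is independent of $(X,Y,Z,T)$, so the keys drop out of the mutual informations, and we obtain (10). ∎

### 4.3 Only the marginals matter

Bertschinger et al. [10] postulate that redundancy depends only on the laws of $(X,T)$ and $(Y,T)$. For $\rho$ and strictly positive distributions, this property follows from (9). The reason is that the cost in (9) is quadratic in the effect of $Z$ on the target, so that a large change can be made cheaply in many small steps.

**Proposition 4.5.** *Let $q^0$ and $q^1$ be rational matrices of the same size, with entries strictly between $0$ and $1$. If they have the same row means and the same column means, then $\rho(q^0)=\rho(q^1)$.*

*Proof.* Number the columns $0,\dots,m-1$, and choose $\delta>0$ such that all entries lie in $[\delta,1-\delta]$. Let $u$ be a large even integer, and put
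$$w=u^2,\qquad k=u^3,\qquad N=mk.$$

*Step 1: making neighboring columns similar.* Under either matrix $q^i$, let $U$ and $V$ be uniform on $\{0,\dots,k-1\}$ and $\{0,\dots,w-1\}$, independent of each other and of $(X,Y,T)$. Set
$$\hat Y=kY+U+V\pmod N.$$
Then $X,\hat Y,V$ are independent and uniform, and $(\hat Y,V)$ re-encodes $(Y,U,V)$. By (9),
$$\rho(q^i)=\rho(X;YUV)=\rho(X;\hat YV).$$

The value of $\hat Y$ determines $Y$ unless its residue modulo $k$ is less than $w$. In that case it leaves at most two possibilities. Hence
$$I(V;T\mid\hat Y)=I(Y;T)-I(\hat Y;T)\le H(Y\mid\hat Y)\le w/k=1/u.$$
Let $\hat q^i(x,j)=p(T=1\mid X=x,\hat Y=j)$. Another application of (9) gives
$$|\rho(q^i)-\rho(\hat q^i)|\le1/u.\tag{11}$$

The matrix $\hat q^i$ arises from $q^i$ by repeating each column $k$ times and then taking cyclic moving averages of length $w$. Thus $\hat q^0$ and $\hat q^1$ have entries in $[\delta,1-\delta]$, the same row means, and the same column means $c(j)$. Moreover,
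$$|c(j+1)-c(j)|\le1/w\qquad\text{for all }j\in\mathbb Z_N.\tag{12}$$

*Step 2: a path from $\hat q^0$ to $\hat q^1$.* The rows and columns of $D=\hat q^1-\hat q^0$ sum to zero. Put
$$F(x,j)=\sum_{j'=0}^{j}D(x,j').$$
Then $|F|\le N$, every column of $F$ sums to zero, and $F(\cdot,N-1)=0$.

Let $D_j$ be the matrix with $F(\cdot,j)$ in column $j$, with $-F(\cdot,j)$ in column $j+1$ modulo $N$, and with zeros elsewhere. Then $D=\sum_jD_j$. Split this sum as $D_{\rm even}+D_{\rm odd}$ according to the parity of $j$. Since $N$ is even, the pairs $\{j,j+1\}$ with $j$ of a given parity partition $\mathbb Z_N$. Both parts therefore have entries of absolute value at most $N$.

Let $\ell=\lceil N/\delta\rceil$. Starting at $\hat q^0$, add $D_{\rm even}/\ell$ and $D_{\rm odd}/\ell$ alternately, reaching $\hat q^1$ after $2\ell$ steps. After an even number of steps, the matrix is a convex combination of $\hat q^0$ and $\hat q^1$. One further step changes each entry by at most $\delta$. All matrices on the path are thus rational with entries in $[0,1]$, and all have the column means $c(j)$.

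*Step 3: the cost of a step.* Consider one step, with its partition of $\mathbb Z_N$ into pairs. Re-encode $\hat Y$ as $(W,Z)$, where $W$ names the pair and the bit $Z$ gives the position within it. The step does not change the law of $(X,W,T)$, nor that of $(W,Z,T)$. By (9), the values of $\rho$ before and after the step both lie in the interval
$$\big[\rho(X;W),\ \rho(X;W)+I(Z;T\mid W)\big].$$

The relative entropy of a bit with mean $a$ from a bit with mean $b$ is at most $(a-b)^2\log e/(b(1-b))$. We apply this with $a=p(T=1\mid W,Z)$ and $b=p(T=1\mid W)$. Here $|a-b|\le1/(2w)$ by (12), and $b(1-b)\ge\delta/2$. It follows that
$$I(Z;T\mid W)\le\frac1{\delta w^2}.$$
Summing over the steps and using (11),
$$|\rho(q^0)-\rho(q^1)|\le\frac2u+\frac{2\lceil mu^3/\delta\rceil}{\delta u^4}.$$
The right-hand side tends to zero as $u\to\infty$. ∎

### 4.4 The theorem

It remains to find a lower bound on $\rho$ that conflicts with these properties. The following one adapts the counting argument of [5] to independent sources.

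**Lemma 4.6.** *Let $A$ and $B$ be independent and uniform on $\mathbb F_2^d$, let $C=A+B$, and let $p(T=1\mid a,b)$ be rational. Then*
$$I(A;T)+I(B;T)+I(C;T)-H(T)\le\rho(A;B)+\rho(A;C)+\rho(B;C).\tag{13}$$

*Proof.* Represent the target as $\varphi(A,B,\Theta)$, with $\Theta$ independent of $(A,B)$ and uniform on a finite abelian group $G$. Let $S_i=(V_i,K_i)$, for $i=1,2,3$, be independent and uniform on $\mathbb F_2^d\times G$, and set
$$A=V_2+V_3,\qquad B=V_1+V_3,\qquad C=V_1+V_2,\qquad\Theta=K_1+K_2+K_3.$$
This defines a gate.

Each source is independent of $(A,B,\Theta)$, so $I_i=0$. The pair $(S_2,S_3)$ re-encodes $A$ together with $(V_3,K_2,K_3)$, and the latter is independent of $(A,B,\Theta)$. Hence $I_{23}=I(A;T)$. Likewise, $I_{13}=I(B;T)$ and $I_{12}=I(C;T)$.

Given $S_3$, the other two sources re-encode $(B,K_1)$ and $(A,K_2+K_3)$, which form a completion. By (3), $I_\cap(13{\cdot}23)=\rho(A;B)$. In the same way, $I_\cap(12{\cdot}23)=\rho(A;C)$ and $I_\cap(12{\cdot}13)=\rho(B;C)$.

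All $a,b,c\in\{0,1\}$ satisfy $a+b+c-1\le ab+ac+bc$. Apply this to $f(23)$, $f(13)$ and $f(12)$, multiply by $\Pi(f)\ge0$, and sum over $f$. Since $\sum_f\Pi(f)=I_{123}=H(T)$, the result is (13). ∎

**Theorem 4.7 (Incompatibility for independent sources).** *No assignment of nonnegative atoms to the gates with two and three sources satisfies both the consistency equations (1) and the source chain rule. In particular, no PID is locally positive and satisfies the source chain rule on all distributions with at most three independent sources.*

*Proof.* Suppose that there is such an assignment, and let $\rho$ be as above. Put $M=100$ and $\varepsilon=2^{-2M}$, and fix a subspace $\mathcal W\subset\mathbb F_2^{2M}$ of dimension $M$. Let $A,B$ be independent and uniform on $\mathbb F_2^{2M}$, let $C=A+B$, and define
$$p(T=1\mid A,B)=\tfrac3{13}\big(\mathbf 1[A=0]+\mathbf 1[B=0]+\mathbf 1[C=0]+\mathbf 1[A,B,C\in\mathcal W]\big)+\tfrac{\varepsilon}{13}.\tag{14}$$
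This probability lies strictly between $0$ and $1$, and the distribution is symmetric in $A,B,C$. Each of the four events in (14) has probability $\varepsilon$, so $p(T=1)=\varepsilon$. Averaging over $B$ gives
$$p(T=1\mid A=a)=\psi(a)+\tfrac{7\varepsilon}{13},\qquad\text{where}\quad\psi(a)=\tfrac3{13}\big(\mathbf 1[a=0]+2^{-M}\mathbf 1[a\in\mathcal W]\big).\tag{15}$$
The mean of $\psi$ is $6\varepsilon/13$.

*The right-hand side of (13) vanishes.* The matrix
$$q(x,y)=\psi(x)+\psi(y)+\tfrac\varepsilon{13}$$
has entries strictly between $0$ and $1$, and it has the same row and column means as (14). It can be realized with an independent fair bit $Z$ by setting
$$p(T=1\mid x,y,z)=\begin{cases}2\psi(x)+\varepsilon/13&\text{if }z=0,\\ 2\psi(y)+\varepsilon/13&\text{if }z=1.\end{cases}$$
As in the example of [1], $Z$ is independent of $T$, and for each value of $Z$ one of $X,Y$ is independent of $T$. Thus $\rho(q)=0$ by (10). Proposition 4.5 and symmetry give
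$$\rho(A;B)=\rho(A;C)=\rho(B;C)=0.$$

*The left-hand side of (13) is positive.* By (15) and Bayes' rule, the law of $A$ given $T=1$ is a mixture of the uniform laws on $\{0\}$, on $\mathcal W$ and on $\mathbb F_2^{2M}$. The weights are $\frac3{13}$, $\frac3{13}$ and $\frac7{13}$. Its entropy is therefore at most $\frac{17}{13}M+\log3$. Write $I(A;T)$ as an average over $T$ of relative entropies, and keep only the term $T=1$. This gives
$$I(A;T)\ge\varepsilon\big(2M-H(A\mid T=1)\big)\ge\varepsilon\big(\tfrac9{13}M-\log3\big).$$
The same bound holds for $B$ and $C$. On the other hand, $H(T)=h(\varepsilon)\le\varepsilon(2M+\log e)$. The left-hand side of (13) is thus at least
$$\varepsilon\big(\tfrac M{13}-3\log3-\log e\big)>\varepsilon\,(7.6-6.2)>0.$$
This contradicts Lemma 4.6. ∎

## 5 Four sources and other measures of information

With a fourth source, the variable that decides where the information lies can be a source of its own. This gives a short argument that applies beyond Shannon information.

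Fix a finite target alphabet. An *uncertainty function* is a continuous concave function $\Phi$ on the distributions of the target. Following DeGroot [12], it defines the information
$$I^\Phi_{\mathbf a}=\Phi\big(p(T=\cdot)\big)-\mathbb E\,\Phi\big(p(T=\cdot\mid S_{\mathbf a})\big).$$
This quantity increases with $\mathbf a$ and obeys the usual chain rule. Definitions 2.1 and 2.2 and the bound (2) apply with $I^\Phi$ in place of $I$.

### 5.1 A counterexample

**Example 5.1 (The context selects a parity).** Let $S_1,S_2,S_3$ be uniform on $\{-1,1\}$, and let $S_4$ be uniform on the three pairs $12,13,23$, all independent. Let $\pi$ and $v$ be vectors such that $\pi+3v$ and $\pi-3v$ are probability vectors. When $S_4=ij$, draw $T$ from $\pi+3(S_i\cdot S_j)\,v$.

**Lemma 5.2.** *If a locally positive PID of $I^\Phi$ satisfies the source chain rule at the distribution of Example 5.1, then*
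$$\Delta(\pi,v):=\Phi(\pi+3v)-6\Phi(\pi+v)+8\Phi(\pi)-3\Phi(\pi-v)\le0.\tag{16}$$
*Local positivity is needed only at this distribution and at its conditional distributions given $S_4$.*

*Proof.* The source $S_4$ is independent of $T$. Given $S_4$, each of the two pairs that were not selected is independent of $T$. For distinct $\mathbf a,\mathbf b\in\{12,13,23\}$, the source chain rule and (2) therefore give
$$I_\cap(\mathbf a\cup\{4\},\mathbf b\cup\{4\})=0.$$
By monotonicity, no $f$ with $\Pi(f)>0$ has $f(\mathbf a)=f(\mathbf b)=1$. Every such $f$ thus satisfies $f(12)+f(13)+f(23)\le f(123)$, and so
$$I^\Phi_{12}+I^\Phi_{13}+I^\Phi_{23}-I^\Phi_{123}\le0.$$

Given two of the three signs, the law of $T$ is $\pi+v$ or $\pi-v$, with equal probability. Given all three, it is $\pi+3v$ with probability $\frac14$ and $\pi-v$ otherwise. The left-hand side of the last inequality is therefore $\Delta(\pi,v)/4$. ∎

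**Corollary 5.3.** *For Shannon information, there is a counterexample with four independent uniform sources and a binary target.*

*Proof.* In Example 5.1, let $T$ be a fair bit if the two selected signs agree, and $T=0$ otherwise. In terms of the probability of $T=1$, this means $\pi=\frac14$ and $v=\frac1{12}$. Then
$$\Delta=h(\tfrac12)-6h(\tfrac13)+8h(\tfrac14)-3h(\tfrac16)=\tfrac12\log\frac{2^{36}\,5^5}{3^{30}}\approx0.030>0.\qquad∎$$

### 5.2 The measures that escape

**Theorem 5.4 (Only quadratic uncertainty escapes).** *For a continuous concave uncertainty function $\Phi$, the following statements are equivalent.*

1. *There is a PID of $I^\Phi$ that is locally positive and satisfies the source chain rule on all distributions with independent sources.*
2. *There is such a PID on the distributions with at most four independent sources.*
3. *$\Phi$ is a polynomial of degree at most two.*

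*Proof.* Statement 1 clearly implies statement 2.

Assume statement 2. Then (16) holds whenever $\pi\pm3v$ lie in the simplex. This condition is linear in $\Phi$ and invariant under translation of $\pi$. It therefore passes to the convolution $\tilde\Phi$ of $\Phi$ with any smooth nonnegative kernel of small support, on the smaller simplex where that convolution is defined. Taylor expansion gives
$$\tilde\Delta(\pi,\eta v)=4\eta^3\,\partial_v^3\tilde\Phi(\pi)+O(\eta^4).$$
This is nonpositive for both signs of $\eta$, so $\partial_v^3\tilde\Phi=0$ in every direction $v$. By polarization, all third derivatives vanish, and $\tilde\Phi$ has degree at most two. As the kernel shrinks, $\tilde\Phi$ converges locally uniformly to $\Phi$. Thus $\Phi$ has degree at most two in the interior of the simplex, and by continuity on all of it.

Assume statement 3. By concavity, $\Phi(\pi)$ is an affine function minus $\|\Lambda\pi\|^2$ for some linear map $\Lambda$. With $Y=\Lambda\,p(T=\cdot\mid S_{[n]})$, we have
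$$I^\Phi_{\mathbf a}=\mathbb E\,\big\|\mathbb E[Y\mid S_{\mathbf a}]-\mathbb EY\big\|^2.$$
For independent sources, the Hoeffding decomposition [13] provides pairwise orthogonal random vectors $Y_{\mathbf b}$, $\mathbf b\subseteq[n]$, such that $\mathbb E[Y\mid S_{\mathbf a}]=\sum_{\mathbf b\subseteq\mathbf a}Y_{\mathbf b}$ for all $\mathbf a$.

Give the atom labeled by the single nonempty set $\mathbf b$ the value $\mathbb E\|Y_{\mathbf b}\|^2$, and let all other atoms vanish. These values are nonnegative and satisfy (1). Their redundancies are
$$I_\cap(\mathbf a_1,\dots,\mathbf a_m)=I^\Phi_{\mathbf a_1\cap\dots\cap\mathbf a_m}.$$
Conditioning leaves the remaining sources independent, so the same formula holds in every context. The source chain rule then reduces to the chain rule for $I^\Phi$. ∎

The atoms in the last step are not new. They are the unnormalized Sobol' indices [14], or their kernel versions [15]. The content of the theorem is the converse: for no other uncertainty function does the much larger set of PID atoms allow a solution.

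The following table summarizes the results for Shannon information.

| Sources | One PID has both properties on the whole class | The class contains a counterexample |
|---|---|---|
| at most two | yes [1] | no [1] |
| three, arbitrary | no [1] | yes [1] |
| three, independent | no (Theorem 4.7) | no (Theorem 3.2) |
| four, independent | no (Corollary 5.3) | yes (Corollary 5.3) |

## 6 Discussion

**One distribution and all distributions.** For a fixed three-source distribution, local positivity and the source chain rule form a small linear program in the atoms of the distribution and of its conditionals. A search through such programs finds the conflict for dependent sources. For three independent sources, Theorem 3.2 shows that every one of them is feasible, whatever the alphabets. The search would never reveal Theorem 4.7, which rests on the requirement that the same two-source functional serve in all of these programs.

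**The size of the gates.** The final inequality is strict, so one sufficiently large value of $u$ in Proposition 4.5 is enough. Finitely many gates are therefore already contradictory. Their source alphabets are enormous and their targets are very biased. We have not tried to minimize either, and the theorem does not decide whether both properties can hold when all three independent sources are binary. With four sources, alphabets of sizes $2,2,2,3$ suffice.

**What can be kept.** For independent sources, Theorem 5.4 offers an alternative to giving up one of the two properties. Both can be kept if information is measured by a quadratic function, such as the variance or the Gini index. The resulting atoms assign no redundancy to disjoint collections of sources. Whether Shannon information admits both properties for sources that are conditionally independent given the target is not settled by our arguments.

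## 7 Conclusion

The conflict between local positivity and the source chain rule does not require dependent sources. It is present for Boolean functions of three independent uniform inputs, although no single distribution with three independent sources displays it. With four independent sources a single distribution does, and the conflict then extends to every continuous concave uncertainty function that is not quadratic.
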